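# Asymptotically Efficient Translation Schemes for Controlled Markov Chains: The Number of Arms

Claude

*Autonomous unpublished manuscript*

*Abstract*—**A controlled Markov chain with $k$ states and $l$ controls can be translated, step by step, into a multiarmed bandit whose arms are the $l^k$ stationary control laws. We ask how many arms are needed to translate $n$ steps. The known translation may open a new arm at nearly every step. We show that, over a range which includes all superlinear polynomial horizons, the minimax expected number of arms is asymptotic to $n/\log_l(n/k)$, and we construct a translation that attains this value. For superpolynomial horizons in this range, the transition probabilities need not be known. We also give lower bounds for translations that see the future and for guarantees that must hold on every sample path.**

## I. Introduction

Let a system with $k$ states and $l\ge 2$ controls evolve according to

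$$\mathcal P\{X_{t+1}=y\mid X_0,U_0,\dots,X_t,U_t\}=P(X_t,y;U_t).\tag{1.1}$$

Agrawal, Teneketzis, and Anantharam [1, Theorem 2.1] showed that, however the controls are chosen, each step can be assigned as it occurs to a stationary control law, in such a way that every law resumes from the state at which it last stopped. The trajectory thereby becomes an interleaving of uncontrolled Markov chains, that is, a play of a multiarmed bandit. They called this assignment a *translation scheme*.

The bandit has $l^k$ arms, and it is informative only if the arms in use are played repeatedly. In particular, the error in the loss formula of [1] is controlled by the number $M_n$ of arms used up to time $n$ (Section II-C). The bound $M_n\le\min(n,l^k)$ says nothing before an exponential horizon. How many arms are really needed?

We find that the answer is $n/\log_l(n/k)$, with leading constant one. For fixed $l$, the expected number of arms can therefore be made $o(n)$ as soon as $n/k\to\infty$. On the other hand, an arm can be guaranteed only logarithmically many plays on average.

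Later work on the loss has avoided the translation, either by restricting switches between laws [2] or by counting state–control pairs [3], [4]. The burden of the large number of laws in [1] is noted in [4]. If only expected or limiting state–control frequencies are to be reproduced, a few laws suffice [5], [6], but these results do not reproduce a given trajectory. Decompositions of a play into a shuffle of simpler plays are used to prove that stationary strategies are optimal [7], without regard to the number of pieces. Partitions into time-respecting walks, with no stationarity requirement, are studied in [8]. We know of no earlier improvement on $\min(n,l^k)$.

Some ingredients have precedents. The use of congestion prices and a potential comes from queueing control [9]. Telescoping over a hierarchy of levels, and lower bounds built on nested time scales, appear in work on swap regret [10], [11]. The answer has the same form as the Lempel–Ziv bound on the number of phrases in a word [12].

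Section II formulates the problem and states the main theorem. Section III contains the lower bounds. Section IV constructs the translation and completes the proof.

## II. The Problem

### A. The System Model

The state space $\mathcal X$ has $k$ elements, and $\mathcal U=\{0,\dots,l-1\}$. A *chain* consists of transition probabilities $P$ and an initial distribution. A *control scheme* chooses $U_t$ from the past and $X_t$, possibly at random. Let $\mathcal F_t=\sigma(X_0,U_0,\dots,X_t,U_t)$. A *law* is a map $g:\mathcal X\to\mathcal U$, and $P^g(x,y):=P(x,y;g(x))$.

### B. Translation Schemes

A *translation* assigns a law $g_t$ to each history $(X_0,U_0,\dots,X_t,U_t)$, $t\geq0$, so that the following hold along every sequence of states and controls.

T1) $g_t(X_t)=U_t$.

T2) If $t<t'$ are successive uses of the same law, then $X_{t'}=X_{t+1}$.

These are the requirements of [1, Theorem 2.1]. A law that has been used *rests* at the state that followed its latest use. Thus T2) says that $g_t$ is either unused or rests at $X_t$. Define

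$$M_n:=\#\{g_0,\dots,g_{n-1}\},\qquad M^*(n,k,l):=\sup_{\text{chains}}\ \inf_{\text{translations}}\ \sup_{\text{schemes}}EM_n .\tag{2.1}$$

*Example:* The translation of [1] orders the states $x^1=X_0,\dots,x^k$. It starts each law at the last state where that law differs from a default control, or at $x^1$ if there is none. Let the chain cycle through the states in this order. By [1, (2.12)], the law used at $x^j$ agrees with the first $j$ controls of the current cycle.

Let the first $s$ controls of each cycle spell a new word, and let all the others be nondefault. No law beginning with this word was used at $x^s,\dots,x^k$ in an earlier cycle. Hence the law used at $x^s$ started at or before $x^s$, and takes the default value beyond it. The law used at $x^{s+1}$ must therefore be new, and by induction so are those used at $x^{s+2},\dots,x^k$. Thus $M_n\ge(k-s)\lfloor n/k\rfloor$ for $n\le kl^s$.

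### C. Analysis of the Reward Criterion

Suppose, in this subsection only, that every $P^g$ is irreducible. Let $r(x,u)$ be a reward and $\mu^g$ its stationary mean under $g$. Let $w^g$ solve $r(x,g(x))-\mu^g=w^g(x)-P^gw^g(x)$, and let $H$ be the largest of the ranges $\max w^g-\min w^g$. Since $g_t$ is $\mathcal F_t$-measurable,

$$E\sum_{t<n}\big[r(X_t,U_t)-\mu^{g_t}\big]=E\sum_{t<n}\big[w^{g_t}(X_t)-w^{g_t}(X_{t+1})\big].$$

By T2), the terms belonging to each law telescope. If $T_n^g$ counts the uses of $g$ before time $n$, then

$$\Big|E\sum_{t<n}r(X_t,U_t)-\sum_g\mu^gET_n^g\Big|\le H\,EM_n .\tag{2.2}$$

This is [1, (2.19)] with the constant made explicit.

### D. The Main Result

**Theorem 2.1:** Let $n,k,l$ vary in such a way that

$$\Lambda:=\log_l(n/k)\to\infty,\qquad \log\log n=o(\log k).\tag{2.3}$$

Then

$$M^*(n,k,l)\sim\frac{n}{\log_l(n/k)}.\tag{2.4}$$

The same holds if only chains with positive initial and transition probabilities are considered. If also $\log k=o(\log n)$, then (2.4) is attained by a translation that depends only on $n,k,l$.

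For instance, $n=k^a$ with $a>1$ and $l$ fixed gives $M^*\sim n/((a-1)\log_lk)$. Throughout the range (2.3), the example with $s=\lceil\Lambda\rceil$ shows that the translation of [1] can use $(1-o(1))n$ arms.

## III. Lower Bounds on the Number of Arms

To keep the arms short, we make each of them wait on successively longer time scales, until the wait exceeds the horizon.

**Theorem 3.1:** Let $B,R\ge1$ and $\rho\ge2$ be integers, and put

$$K=l^B,\qquad \sigma=\frac{K-1}{l-1},\qquad q=\Big\lfloor \frac{k}{R\sigma}\Big\rfloor .$$

If $1\le n\le BRq\rho^R$, there are a deterministic chain and a randomized open-loop control scheme under which every translation satisfies

$$EM_n\ge\Big(1-\frac{R\rho}{K}\Big)\Big\lfloor\frac n{BR}\Big\rfloor.\tag{3.1}$$

*Proof:* A *station* is a complete $l$-ary tree with $B$ levels, hence with $\sigma$ states. Control $u$ leads from a node to its $u$th child. From the last level, every control leads to the root of the next station. A passage through a station is described by one of $K$ words in $\mathcal U^B$, and its last state–control pair determines that word.

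Arrange $Rq$ stations in a ring, with *ranks* $1,\dots,R$ repeated $q$ times. Call the roots of the rank-one stations *gates*. The chain starts at a gate, and any leftover states lead there. A *round* is one circuit of the ring and takes $BRq$ steps. Rounds are numbered from zero.

For each station of rank $j$, divide the rounds into consecutive blocks of length $\rho^{j-1}$. The scheme uses one word at that station throughout each block. These words are uniform and independent over all stations and blocks.

Fix $t=iBR$ with $1\le i\le n/(BR)$. Then $X_t$ is a gate. Let $m_0$ be the round containing time $t$, and let $g=g_{t-1}$. The law $g$ prescribes a word $\omega_j$ at the $j$th station from this gate, $1\le j\le R$. By T1) and T2), it can reach another gate only by leaving these stations in rounds

$$m_0\le m_1\le\dots\le m_R,$$

where station $j$ uses the word $\omega_j$ in round $m_j$.

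Consider the windows of rounds

$$W_1=[m_0,m_0+\rho),\qquad W_j=[m_0+\rho^{j-1},m_0+\rho^j),\quad 2\le j\le R.$$

The window $W_j$ meets at most $\rho$ blocks of station $j$. None of their words has been used before time $t$: for $j=1$ the station is only now being entered, and for $j\ge2$ these blocks begin after round $m_0$. The words are therefore independent of $g$.

With probability at least $1-R\rho/K$, no station $j$ uses $\omega_j$ during $W_j$. On that event, induction gives $m_j\ge m_0+\rho^j$ for every $j$. Round $\rho^R$ begins at or after time $n$, so $g$ reaches no further gate by time $n$.

The indexes $i$ for which this event occurs thus have distinct laws $g_{iBR-1}$. Summing their probabilities gives (3.1). □

The next result shows that a bound of order $n/\log_ln$ remains when the entire trajectory is known in advance. It also covers exponentially long horizons.

**Theorem 3.2:** Let $n\geq2$, $R=\lceil\log_ln\rceil$, and $k\ge2R$. There are a deterministic chain and a fixed control sequence for which every sequence of laws satisfying T1) and T2) has $M_n\ge n/(6R)$.

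*Proof:* Let the chain cycle through $y_1,\dots,y_R,z_R,\dots,z_1$. In round $m<l^R$, apply at both $y_j$ and $z_j$ the $j$th leading digit of the $R$-digit base-$l$ expansion of $m$.

A law $g$ defines two numbers $Y$ and $Z$, with digits $g(y_j)$ and $g(z_j)$, respectively. Suppose that it completes a lap from $y_1$ through $z_1$, being used at $y_j$ in round $m_j$ and at $z_j$ in round $m'_j$. Then

$$m_1\le\dots\le m_R\le m'_R\le\dots\le m'_1 .$$

By induction on $j$, the $j$-digit prefix of $m_j$ is at least that of $Y$, and the $j$-digit prefix of $m'_j$ is at most that of $Z$. Hence $Y\le m_R\le Z$.

If $g$ completes two laps, it follows that $Y<Z$. Let $j$ be the first digit at which they differ, so that $g(y_j)<g(z_j)$. The law is used at $z_j$ in the first lap and later at $y_j$ in the second, both times in rounds belonging to $[Y,Z]$. This is impossible, because digit $j$ is nondecreasing on $[Y,Z]$. So each law completes at most one lap and is used fewer than $6R$ times. □

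The expectation in (2.1) cannot be replaced by a maximum over sample paths.

**Theorem 3.3:** Let $p=\lfloor k/2\rfloor$ and $2\le n\le2^p$. For every translation there is a sequence of states and controls along which $M_n\ge(n-1)/5$.

*Proof:* Name $2p$ of the states $x_{j,i}$, with $1\le j\le p$ and $i\in\{0,1\}$. Keep a binary counter $a=a_1\cdots a_p$, initially zero. Choose $X_0,U_0$ arbitrarily.

At time $1\le t<n$, let $g=g_{t-1}$. If the named states at which $g=1$ are exactly the states $x_{j,a_j}$, increment the counter. It cannot overflow, since $n\le2^p$. Then make one of two moves.

A) If $g(x_{j,a_j})\ne1$ for some $j$, set $X_t=x_{j,a_j}$ and $U_t=1$.

B) Otherwise, there is a least $j$ with $g(x_{j,0})=g(x_{j,1})=1$. Set $X_t=x_{j,1-a_j}$ and $U_t=0$.

Let $n_A$ and $n_B$ count these moves. After a move A), the next use of $g$, if there is one before time $n$, has a control other than $1$. It therefore occurs at a move B). Hence $n_A\le M_n+n_B$.

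In a move B), the index $j$ and the prefix $a_1\cdots a_{j-1}$ are determined by $g$. The law cannot be used again until $a_j$ has changed, and $a_j$ changes only once while that prefix lasts. Each law is therefore subjected to at most two moves B). Consequently $n-1=n_A+n_B\le M_n+2n_B\le5M_n$. □

## IV. The Translation Scheme

Each new arm is played once and then given $R$ further plays. We put a price on each triple consisting of a state, a control, and a number of remaining plays. The prices are arranged so that a positive price certifies that a suitable arm is waiting. A new arm is opened only if its future plays, net of prices, are worth at least the highest price at the current state and control.

### A. Preliminaries

Fix an integer $R\ge1$ and let $\beta=32R^9$. Define weights by

$$b_R(y)=\beta,\qquad b_j(y)=\beta+\Big(1+\frac1R\Big)\sum_{x,u}b_{j+1}(x)P(x,y;u),\quad 1\le j<R.\tag{4.1}$$

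With $\kappa=(1+1/R)l\ge2$, we have $\sum_yb_j(y)=k\beta+\kappa\sum_yb_{j+1}(y)$. Therefore

$$\sum_{j,y}b_j(y)\le4k\beta\kappa^{R-1}\le4ek\beta l^{R-1}.\tag{4.2}$$

A *price vector* is an array $c=(c_j(x,u))\ge0$, $1\le j\le R$. Given $c$, set $\lambda_0=0$ and

$$\begin{aligned}v_j(g,x)&=\sum_yP^g(x,y)\lambda_{j-1}(g,y), &&1\le j\le R+1,\\ \lambda_j(g,x)&=\big[1-c_j(x,g(x))+v_j(g,x)\big]^+, &&1\le j\le R.\end{aligned}\tag{4.3}$$

By induction, $\lambda_j(g,x)$ lies in $[0,j]$, is convex in $c$, and is $j$-Lipschitz in $c$. All Lipschitz constants refer to the maximum norm.

A *stock* $N$ is a finite set of triples $(g,x,j)$, $0\le j\le R$. Such a triple records that $g$ rests at $x$ with $j$ plays left. Define

$$F_N(c)=\sum_{(g,x,j)\in N}\lambda_j(g,x)+\sum_{j,x,u}b_j(x)\Big(c_j(x,u)+\frac{c_j(x,u)^2}{2R^2}\Big).\tag{4.4}$$

This function is strongly convex in the Euclidean norm, with modulus $\beta/R^2$. Let $c^N$ be its unique minimizer over $c\ge0$, and let $\Phi(N)$ be the minimum. When all prices equal one, every $\lambda_j$ vanishes. So (4.2) gives, for every stock,

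$$0\le\Phi(N)\le 6ek\beta l^R\le522\,kR^9l^R.\tag{4.5}$$

**Lemma 4.1:** Let $c=c^N$, and evaluate (4.3) at $c$.

i) All prices are at most $R$.

ii) If $c_j(x,u)>0$, then $N$ contains a triple $(g,x,j)$ with $g(x)=u$ and

$$v_j(g,x)-\lambda_j(g,x)=c_j(x,u)-1.\tag{4.6}$$

iii) Let $N'$ be obtained from $N$ by adding one triple and removing at most one. Put $D=F_{N'}-F_N$ and $\epsilon=1/(16R^6)$. Then

$$\|c^{N'}-c\|_\infty\le\epsilon,\qquad \Phi(N')\ge\Phi(N)+D(c)-2R\epsilon.$$

*Proof:* i) We have $v_j\le R-1$ for $j\le R$. Lowering a price from above $R$ to $R$ thus changes no $\lambda_j$, and it decreases the second sum in (4.4).

ii) Suppose not. Then $1-c_j(x,u)+v_j(g,x)<0$ for every $(g,x,j)\in N$ with $g(x)=u$. Lower $c_j(x,u)$ by a small $\delta>0$. If $j<R$, also raise every $c_{j+1}(x',u')$ by $\delta P(x',x;u')$.

The values $\lambda_i$, $i<j$, are unchanged. The values $\lambda_j$ rise by at most $\delta$, and only at the state $x$. For members of $N$ they do not rise at all, by the strict inequality above. Each $v_{j+1}(g,x')$ rises by at most $\delta P(x',x;g(x'))$, and for $j<R$ this is offset by the price increase. Hence no $\lambda_i$ with $i>j$ rises.

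The first sum in (4.4) therefore does not increase. By i) and (4.1), the derivative of the second sum at $\delta=0$ is at most $-\beta$. This contradicts minimality.

iii) Write $c'=c^{N'}$. The function $D$ is $2R$-Lipschitz. Adding the strong convexity inequalities at the two minimizers gives

$$\frac{\beta}{R^2}\|c'-c\|_2^2\le D(c)-D(c')\le2R\|c'-c\|_\infty .$$

Thus $\|c'-c\|_\infty\le2R^3/\beta=\epsilon$. Finally, $\Phi(N')=F_N(c')+D(c')\ge\Phi(N)+D(c)-2R\epsilon$. □

For prices in $[0,R]$, define the *gain*

$$G(x,u)=\max\Big\{\max_jc_j(x,u),\ \max_{g:\,g(x)=u}v_{R+1}(g,x)\Big\}-1.\tag{4.7}$$

It satisfies $|G|\le R$ and is $R$-Lipschitz in $c$. The next lemma shows that, at fixed prices, no control scheme can make the average gain less than $-1/R$. The reason is that the worst scheme is stationary, and so can be followed by a single arm.

**Lemma 4.2:** For prices in $[0,R]$ there is a function $h(x;c)$, bounded in absolute value by $2R^4$ and $2R^4$-Lipschitz in $c$, such that for all $x,u$,

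$$G(x,u)+\sum_yP(x,y;u)h(y;c)-h(x;c)\ge-\frac1{R+1}-\frac1{4R^2}.\tag{4.8}$$

*Proof:* Let $h$ be the minimal expected discounted cost for the one-step cost $G$ and the discount factor $\alpha=1-1/(2R^3)$. The two bounds on $h$ follow from those on $G$. For finite state and control sets [13, ch. 6],

$$h(x)=\min_u\Big\{G(x,u)+\alpha\sum_yP(x,y;u)h(y)\Big\},$$

and some law $f$ is optimal from every state. The left side of (4.8) is therefore at least $(1-\alpha)\min_yh(y)$.

By (4.3) and (4.7),

$$\begin{aligned}G(x,f(x))&\ge c_j(x,f(x))-1\ge v_j(f,x)-\lambda_j(f,x),\qquad 1\le j\le R,\\ G(x,f(x))&\ge v_{R+1}(f,x)-1.\end{aligned}$$

Let $\bar\lambda=(R+1)^{-1}\sum_{j=1}^R\lambda_j(f,\cdot)$, which takes values in $[0,R/2]$. Averaging the $R+1$ inequalities yields

$$G(\cdot,f(\cdot))\ge P^f\bar\lambda-\bar\lambda-\frac1{R+1}\ge-(I-\alpha P^f)\bar\lambda-\frac1{R+1}.$$

Apply the nonnegative matrix $(I-\alpha P^f)^{-1}$ to obtain

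$$h\ge-\frac R2-\frac1{(1-\alpha)(R+1)}.$$

Multiplying by $1-\alpha$ proves (4.8). □

A translation has to be defined for all time. Call a law *balanced* if $\sum_xg(x)\equiv0\pmod l$. The last lemma shows that we may choose freely among balanced laws up to the horizon.

**Lemma 4.3:** If $g_0,\dots,g_{n-1}$ are balanced and satisfy T1) and T2), they can be continued causally, preserving T1) and T2), along every future sequence of states and controls.

*Proof:* A *box* is a set $\{g:g|_S=f\}$, where $S\subseteq\mathcal X$ and $f:S\to\mathcal U$. Call it *closed* if all its members have been used and rest outside $S$. At time $n$ no box is closed. This is clear if $S=\mathcal X$, and any other box contains an unbalanced law.

We maintain the invariant that every box closed at time $t$ contains $g_{t-1}$. If no box is closed, then $\{g:g(X_t)=U_t\}$ contains a law that is unused or rests at $X_t$. Take it as $g_t$.

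Otherwise, let $A$ be the intersection of all closed boxes. It contains $g_{t-1}$, so it is a box whose set $S$ is the union of their sets, and it is closed. Since $g_{t-1}$ rests at $X_t$, we have $X_t\notin S$. The strictly smaller box $A\cap\{g:g(X_t)=U_t\}$ is not closed. Its members are all used and rest outside $S$, so one of them rests at $X_t$. Take it as $g_t$.

In both cases, $g_t$ lies in every box closed at time $t$. A box that omits $g_t$ was not closed and is unaffected by this step. The invariant is therefore preserved. □

### B. Description of the Translation Scheme

Given $n$ and $R$, put

$$s=\lceil\log_ln\rceil+1,\qquad \zeta=\frac{sR^2}{k-1},\tag{4.9}$$

and assume $\zeta<1$. Start with the empty stock $N_0$. At time $t<n$, let $(x,u)=(X_t,U_t)$ and evaluate (4.3) at $c^t:=c^{N_t}$. Ties are broken by a fixed rule.

1) *Resume.* Suppose that $\max_jc^t_j(x,u)>\max_{g:g(x)=u}v_{R+1}(g,x)$. Choose a maximizing $j$. Its price is positive, so Lemma 4.1 ii) supplies a triple $(g,x,j)$. Set $g_t=g$, and replace this triple by $(g,X_{t+1},j-1)$.

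2) *Open.* Otherwise, let $g$ maximize $v_{R+1}(g,x)$ subject to $g(x)=u$. For the chain $P^g$ started at $x$, let $S$ consist of the $s$ states other than $x$ with the fewest expected visits at times $1,\dots,R$. There are $l^{s-1}\ge n$ balanced laws that agree with $g$ outside $S$. Take an unused one as $g_t$, and add $(g_t,X_{t+1},R)$ to the stock.

3) From time $n$ on, apply Lemma 4.3.

Properties T1) and T2) hold by construction.

The change from $g$ to $g_t$ in step 2) costs little. Induction in (4.3) shows that $\lambda_j(g,y)-\lambda_j(g_t,y)$ is at most $R$ times the probability that $P^g$, started at $y$, visits $S$ at one of the times $0,\dots,j-1$. From $x$, the expected number of visits to $S$ at times $1,\dots,R$ is at most $sR/(k-1)$. Hence

$$v_{R+1}(g_t,x)\ge v_{R+1}(g,x)-\zeta.\tag{4.10}$$

### C. Upper Bound on the Number of Arms

**Theorem 4.1:** If $\zeta<1$, then for every chain and every control scheme the translation above satisfies

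$$(1-\zeta)EM_n\le\frac nR+526\,kR^9l^R.\tag{4.11}$$

*Proof:* Let $D_t=F_{N_{t+1}}(c^t)-F_{N_t}(c^t)$. In step 1), equation (4.6) gives $E[D_t\mid\mathcal F_t]=G(X_t,U_t)$, where $G$ is evaluated at $c^t$. In step 2), inequality (4.10) gives $E[D_t\mid\mathcal F_t]\ge G(X_t,U_t)+1-\zeta$. In both cases,

$$E[D_t\mid\mathcal F_t]\ge G(X_t,U_t)+(1-\zeta)(M_{t+1}-M_t).\tag{4.12}$$

Put $\Psi_t=\Phi(N_t)+h(X_t;c^t)$. We have $(2R+2R^4)\epsilon\le1/(4R^2)$. Lemma 4.1 iii) and the Lipschitz bound on $h$ thus give, on every path,

$$\Psi_{t+1}-\Psi_t\ge D_t+h(X_{t+1};c^t)-h(X_t;c^t)-\frac1{4R^2}.\tag{4.13}$$

Take conditional expectations and use (4.8) and (4.12). Since $1/(R+1)+1/(2R^2)\le1/R$,

$$E[\Psi_{t+1}-\Psi_t\mid\mathcal F_t]\ge(1-\zeta)(M_{t+1}-M_t)-\frac1R.\tag{4.14}$$

By (4.5) and Lemma 4.2, $\Psi_t$ stays in a fixed interval of length at most $522kR^9l^R+4R^4\le526kR^9l^R$. Summing (4.14) over $t<n$ proves (4.11). □

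The translation of [1] makes no use of $P$. We recover this feature at the cost of a larger second term.

**Theorem 4.2:** If $n\ge2$ and $\zeta<1$, there is a translation depending only on $n,k,l,R$ such that, for every chain and every control scheme,

$$(1-\zeta)EM_n\le\frac nR+\frac n{R^2}+Ck^2R^{10}l^{R+1}\log n,\tag{4.15}$$

where $C$ is an absolute constant.

*Proof:* If the pair $(x,u)$ has occurred $m\ge1$ times before time $t$, let $\hat P_t(x,\cdot\,;u)$ be the empirical distribution of its first $2^{\lfloor\log_2m\rfloor}$ successors. If $m=0$, use the uniform distribution.

Run the scheme of Section IV-B with $\hat P_t$ in place of $P$. Whenever the estimate changes, empty the stock and recompute the weights. Discarded laws still count as used. There are at most $kl(1+\log_2n)$ restarts, and each changes $\Psi$ by at most $526kR^9l^R$.

Let $e_t=\|\hat P_t(X_t,\cdot\,;U_t)-P(X_t,\cdot\,;U_t)\|_1$. Inequality (4.13) still holds, with $\Psi_{t+1}$ evaluated before any restart. The terms on its right side that depend on $X_{t+1}$ have total absolute value at most $R+2R^4\le3R^4$. So (4.14) holds with an additional loss of at most

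$$3R^4e_t\le R^{-2}+3R^{10}e_t^2 .$$

Realize the successors of each pair as an i.i.d. sequence drawn in advance. The estimate from its first $2^i$ terms has mean squared $\ell_1$ error at most $k2^{-i}$, by the Cauchy–Schwarz inequality. This estimate is in force for at most $2^i$ occurrences of the pair. Hence

$$E\sum_{t<n}e_t^2\le kl\,[4+k(1+\log_2n)].$$

Summing over steps and restarts gives (4.15). □

*Proof of Theorem 2.1:* For the upper bound, take $R=\lfloor\Lambda-11\log_l\Lambda\rfloor$ in Theorem 4.1. Then $R\sim\Lambda$ and $kR^9l^R\le n/\Lambda^2$. By (2.3), $\zeta=O((\log n)^3/k)\to0$. Thus $M^*\le(1+o(1))n/\Lambda$.

If also $\log k=o(\log n)$, take

$$R=\Big\lfloor\log_l\frac{n}{k^2l(\log n)^{13}}\Big\rfloor$$

in Theorem 4.2. Again $R\sim\Lambda$ and $\zeta\to0$, and the last term of (4.15) is $O(n/\log^2n)=o(n/\Lambda)$.

For the lower bound, apply Theorem 3.1 with

$$B=1+\Big\lfloor\min\big(\sqrt\Lambda,\tfrac12\log_lk\big)\Big\rfloor,\qquad \rho=\Big\lfloor\frac K{\Lambda^2}\Big\rfloor,\qquad R=\Big\lceil\frac{\log(2Kn/k)}{\log\rho}\Big\rceil .$$

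Since $K\ge\min(2^{\sqrt\Lambda},\sqrt k)$, condition (2.3) gives $\log\Lambda=o(\log K)$, and so $\log\rho\sim\log K$. As $B=o(\Lambda)$, it follows that $BR\sim\Lambda$. Also $R\rho/K\le R/\Lambda^2\to0$.

Next, $\sigma\le2\sqrt k$ implies $R\sigma=o(k)$. Eventually, therefore, $Rq\ge k/(2\sigma)\ge k/(2K)$, and hence $BRq\rho^R\ge n$. Now (3.1) gives $M^*\ge(1-o(1))n/\Lambda$.

Finally, mix the initial distribution and every transition distribution with the uniform one, giving the latter weight $n^{-2}$. Keep the same open-loop controls. With probability at least $1-1/n$, independently of the controls, none of $X_0,\dots,X_{n-1}$ is drawn from the uniform component. The lower bound thus holds for positive chains as well. □

## V. Conclusions

In the range (2.3), translating $n$ steps of an arbitrary control scheme into a bandit takes $(1+o(1))\,n/\log_l(n/k)$ arms in expectation for the worst chain. With the translation of Section IV, the error in (2.2) is at most $(1+o(1))Hn/\log_l(n/k)$. The bandit representation therefore applies long before the horizon reaches $l^k$. These results concern the size of the representation. They leave the coefficient of $\log n$ in the loss of a fixed model unchanged.

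We have not determined the best constant for translations that see the future, or whether (2.4) can be attained at polynomial horizons without knowledge of $P$. Our scheme also maximizes over all laws in (4.7), and we do not know whether it can be made computationally efficient.
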